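# Rademacher Complexity and the Cost of Stochastic Node Selection in Non-Euclidean Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ nodes minimizes an average of convex Lipschitz costs over a bounded convex set. In each of $T$ iterations, only a random fraction $\omega$ of the nodes may query their costs. We determine how the best dimension-free error depends on $\omega$ in $\ell_p$, in the Schatten class $S_p$, and in every space $\ell_p(E)$ with $E$ a UMD space, where $1<p<\infty$. For $\omega T\ge1$, error $O((D+\mathfrak R_m/\omega)/T)$ is achievable, where $D$ is the network diameter and $\mathfrak R_m$ is the Rademacher complexity of linear functions on the unit ball. The second term is optimal on every graph, even if the active nodes are chosen adaptively. The first is optimal if $T\ge D$ and two quarters of the network lie at distance of order $D$. In $\ell_p$, on networks of bounded diameter, order $m^{1-1/\max\{p,2\}}$ active nodes are therefore necessary and sufficient to retain the rate of full participation. These are information-complexity results: arithmetic and message length are not charged, and the algorithm is obtained by a minimax argument.

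## I. Introduction

Consider a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m\ge2$ nodes and diameter $D$. Its nodes cooperate to solve

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\frac1m\sum_{i\in\mathcal V}f_i(x). \tag{1}
$$

The convex set $\mathcal X$ lies in a ball of radius $R$ of a normed space. The cost $f_i$ is convex, $L$-Lipschitz in that norm, and private to node $i$.

Bregman multiplier methods adapt the local subproblems of (1) to a non-Euclidean norm [1], [2]. Yu and Açıkmeşe [3] combined this idea with stochastic node selection: their stochastic BPDMM solves subproblems on a random fraction $\omega$ of the nodes. They bound a running duality gap by $O(1/(\omega T))$, with a constant that contains the Euclidean norm of an optimal multiplier. Since $\omega T$ is the average number of activations per node, this bound spreads the work over time without reducing it. It leaves open how small $\omega$ can be before convergence must slow down, and whether the answer depends on the geometry.

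The Euclidean case is well understood. Relative accuracy $\delta$ takes order $1/\delta$ communication rounds [4], [5]. Woodworth and Srebro [6] showed that, up to a logarithm, randomized methods need $\min\{\delta^{-2},\sqrt m/\delta\}$ local proximal steps. Accelerated variance reduction admits a linear speedup for batches of size up to $\sqrt m$ [7], and has decentralized versions for smooth costs [8]. The nonsmooth upper bounds of [6], [7] use Moreau smoothing, and rely on the squared Euclidean norm being both smooth and strongly convex.

In other norms, the complexity of single subgradient calls is classical [9], [10]. Area convexity gives rate $O(\log n/T)$ for box-simplex games [11], [12], and decentralized nonsmooth problems on the simplex are studied in [13]. We know of no published result that determines the dependence on $\omega$ outside Hilbert space.

This paper determines that dependence. Let $N=\omega mT$ be the total number of activations and let $s=\min\{m,N\}$. In the spaces listed in the abstract, we prove for $T\ge D$ that the dimension-free minimax error satisfies

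$$
c\,LR\Big(\frac{D_0}{T}+\frac{s\,\mathfrak R_s}{N}\Big)\;\le\;\mathrm{Err}\;\le\;C\,LR\Big(\frac DT+\frac{s\,\mathfrak R_s}{N}\Big). \tag{2}
$$

Here $D_0$ is the largest distance between two quarters of the network, $c$ is universal, and $C$ depends only on the space. During the first pass over the network, the sampling term is the statistical error $\mathfrak R_N$. Afterwards it is $\mathfrak R_m$ divided by the number of passes. When $D_0$ is comparable to $D$, the critical sampling ratio is therefore $\mathfrak R_m/D$. For an arbitrary infinite-dimensional UMD space, we show that the exponent of $m$ is determined by the cotype.

The proofs borrow several ideas. Passing to a Bayesian problem by minimax duality is familiar from online learning [14], where UMD spaces were linked to Rademacher complexity in [15]. Agreement among posterior means was studied in [16], [17]. Our analysis uses the SAGA estimator [18]. The lower bound adapts the chain functions of [6], [19] and their placement on distant nodes in [4]. The main new step is Lemma 2, a martingale inequality for information that is disclosed at randomly sampled times.

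Section II fixes the model. Section III describes the algorithm, and Section IV states the upper and lower bounds. Section V evaluates them in standard geometries, and Section VI lists what remains open.

## II. Preliminaries and Background

### A. Notation

Throughout, $X\neq\{0\}$ is a real Banach space and $Y$ is a finite-dimensional subspace with dual $Y^*$. We write $\ell_r(X)$ for the space of $r$-summable sequences in $X$, and $r'$ for the conjugate exponent. The symbols $\varepsilon_j$ denote independent uniform signs. The number of active nodes is an integer $k=\omega m\in\{1,\dots,m\}$, and

$$N=kT,\qquad s=\min\{m,N\}.$$

### B. Subgradients

Let $\mathcal X\subset Y$ be nonempty, compact and convex, with $\|x\|\le R$ on $\mathcal X$. An *instance* $\theta$ consists of functions $f_i:\mathcal X\to\mathbb R$ and maps $g_i:\mathcal X\to Y^*$ such that

$$
\|g_i(x)\|\le L,\qquad f_i(y)\ge f_i(x)+\langle g_i(x),y-x\rangle\qquad(x,y\in\mathcal X). \tag{3}
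$$

Each $f_i$ is then convex and $L$-Lipschitz. An oracle call of node $i$ at $x$ returns $(f_i(x),g_i(x))$. For each instance we fix a minimizer $x^\star=x^\star(\theta)$ of (1).

### C. UMD spaces and Rademacher complexity

Let $\mathcal B_1\subset\dots\subset\mathcal B_J$ be $\sigma$-algebras on a finite probability space. Put $\Delta_1=\mathbb E[\,\cdot\,|\mathcal B_1]$ and $\Delta_j=\mathbb E[\,\cdot\,|\mathcal B_j]-\mathbb E[\,\cdot\,|\mathcal B_{j-1}]$ for $j>1$. For $1<r<\infty$, let $\beta_r(X)\ge1$ be the least constant such that

$$
\Big\|\sum_jc_j\Delta_j\xi\Big\|_{L_r}\le\beta_r(X)\,\|\xi\|_{L_r} \tag{4}
$$

for all such chains, all $X$-valued $\xi$, and all numbers $|c_j|\le1$. The space is *UMD* (has unconditional martingale differences) if this constant is finite, a property that does not depend on $r$. By restriction and taking adjoints, (4) also holds in $L_{r'}$ for $Y^*$-valued variables, with the same constant.

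The Rademacher complexity of $X$ is

$$
\mathfrak R_J(X)=\sup_{\|g_1\|_{X^*},\dots,\|g_J\|_{X^*}\le1}\ \mathbb E\sup_{\|x\|\le1}\frac1J\sum_{j=1}^J\varepsilon_j\langle g_j,x\rangle. \tag{5}
$$

By the Hahn–Banach theorem, it does not increase on passing to a subspace.

A space has *type* $p$ if $\mathbb E\|\sum\varepsilon_jx_j\|\le C(\sum\|x_j\|^p)^{1/p}$ for all finite families. It has *cotype* $q$ if $(\sum\|x_j\|^q)^{1/q}\le C\,\mathbb E\|\sum\varepsilon_jx_j\|$. We use the following standard facts, all found in [20].

* **(F1)** (Kahane–Khintchine.) There is $\kappa_r\ge1$ such that $(\mathbb E\|\sum\varepsilon_jx_j\|^{r'})^{1/r'}\le\kappa_r\,\mathbb E\|\sum\varepsilon_jx_j\|$ in every Banach space.
* **(F2)** If $X$ is UMD, then so are $X^*$ and $\ell_r(X)$, and these spaces have type greater than $1$ and finite cotype. Hence $\mathfrak R_J(\ell_r(X))\to0$. If $X$ also has cotype $q<\infty$, then $\ell_2(X^*)$ has type $q'$, so $\mathfrak R_J(\ell_2(X))=O(J^{-1/q})$.
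* **(F3)** (Maurey–Pisier [21].) Let $X$ be infinite-dimensional and let $q_X$ be the infimum of its cotypes. Then $X$ contains a $2$-isomorphic copy of every $\ell_{q_X}^n$.
* **(F4)** For $1<p<\infty$, the spaces $\ell_p$ and $S_p$ are UMD and have best cotype $\max\{p,2\}$.

### D. Graphs and distributed algorithms

Let $D_0$ be the largest graph distance between two sets of $\lceil m/4\rceil$ nodes. Then $1\le D_0\le D$. The two are comparable on paths, cycles, square grids, and all graphs of bounded diameter.

The nodes know $\mathcal G,Y,\mathcal X,L,R,T,\omega$ and share a random seed. Iteration $t=1,\dots,T$ has two phases.

1. A set $\mathcal S_t$ of $k$ nodes is activated. Each of them may call its own oracle adaptively.
2. Every node sends one message, of arbitrary content, to each neighbor.

As in [3], the active nodes are sampled at random: unless stated otherwise, the $\mathcal S_t$ are independent uniform $k$-subsets. At the end, node $i$ outputs $\hat x_i\in\mathcal X$.

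In a *$Q$-algorithm*, no node makes more than $Q$ oracle calls during the run. The dimension-free minimax error is

$$
\mathrm{Err}_X=\inf_{Q<\infty}\ \sup_{Y,\,\mathcal X}\ \inf_{Q\text{-algorithms}}\ \sup_\theta\ \max_i\ \mathbb E\big[F(\hat x_i)-F(x^\star)\big]. \tag{6}
$$

An active node may thus run any first-order local solver whose number of calls is independent of the dimension. Without such a limit, it could tabulate and transmit its entire cost.

## III. Stochastic Posterior Averaging

We first design an algorithm for a known prior $\pi$ supported on finitely many instances. The prior is removed in Theorem 1. Expectations in this section are over $\theta\sim\pi$ and the independent sets $\mathcal S_1,\dots,\mathcal S_T$, so the probability space is finite.

Fix $\eta>0$. Let $\mathrm{rd}$ round points of $\mathcal X$ to a finite $\eta R$-net of $\mathcal X$, and subgradients to a finite $\eta L$-net of the dual ball of radius $L$. The algorithm has three components.

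(a) *Local search.* Node $i$ keeps a record of the rounded subgradients it has obtained. In its local step $\tau$, it calls the oracle $n_\tau^i$ times, each time at its current posterior mean of $x^\star$.

(b) *Delayed reporting.* An inactive node postpones its local steps. Once active, it completes them in order and floods its record through the network. Let $\mathcal F_t$ be generated by the active sets and reports of iterations before $t$. It is trivial for $t\le1$. Every node knows the data generating $\mathcal F_{t-D}$ at the start of iteration $t$.

(c) *Posterior averaging.* The output is the time average of the commonly known posterior means.

> **Algorithm 1: Stochastic posterior averaging**
>
> **Require:** a prior $\pi$, a tolerance $\eta$, and call counts $n_t^i$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw $\mathcal S_t$.
> 2. Each $i\in\mathcal S_t$ performs, in increasing order, every local step $\tau\le t$ that it has not yet performed. Step $\tau$ repeats the following $n^i_\tau$ times:
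> $$y\leftarrow\mathbb E[x^\star\mid\mathcal F_{\tau-D},\ \text{current record of }i],\qquad\text{append }\mathrm{rd}\big(g_i(\mathrm{rd}\,y)\big)\text{ to the record}.$$
> 3. Each $i\in\mathcal S_t$ issues the report $(t,i,\text{record})$. All nodes forward all known reports.
>
> **Output** at every node $\mathrm{rd}(\bar x)$, where $\bar x=\frac1T\sum_{t=1}^T\mathbb E[x^\star|\mathcal F_{t-D}]$.

On data of probability zero under $\pi$, a fixed point of $\mathcal X$ replaces the posterior mean. The algorithm is then defined on every instance.

The record $\rho_t^i$ after local step $t$ is a function of $\theta$ and the active sets before iteration $t-D$. It is therefore a well-defined random variable whether or not the step has been performed yet. Put

$$
\mathcal K_t^i=\mathcal F_{t-D}\vee\sigma(\rho^i_t),\qquad \mathcal H_t^i=\mathcal F_t\vee\sigma(\rho_t^i),\qquad x_t^i=\mathbb E[x^\star|\mathcal K_t^i].
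$$

The call counts are deterministic and are chosen recursively in $t$. With $\beta=\beta_r(X)$ and $\kappa=\kappa_r$, we let $n_t^i$ be the least nonnegative integer for which

$$
\mathbb E\big[f_i(x_t^i)-f_i(x^\star)\big]\le(4+\kappa\beta)\,\eta LR. \tag{7}
$$

The analysis must settle two questions.

* How many oracle calls does (7) require?
* How far is the time average of $x_t^i$ from $\bar x$, when node $i$ reports only once in about $1/\omega$ iterations?

## IV. Convergence

This section states the results and outlines their proofs. The complete arguments are in the Appendix.

**Assumption 1.**

(a) $X$ is UMD and $1<r<\infty$. We write $\beta=\beta_r(X)$, $\kappa=\kappa_r$ and $\mathfrak R_J=\mathfrak R_J(\ell_r(X))$.

(b) The set $\mathcal X$ and the instances are as in Section II-B.

(c) The sets $\mathcal S_t$ are independent uniform $k$-subsets of $\mathcal V$, independent of the instance and the seed.

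(d) The tolerance $\eta$ and the integer $Q\ge1$ satisfy

$$
\eta=\frac DT+\frac{s\,\mathfrak R_s}{N},\qquad\mathfrak R_Q\le\eta. \tag{8}
$$

By (F2), such a $Q$ exists and does not depend on $Y$.

**Lemma 1.** *Under Assumption 1, the counts $n_t^i$ are well defined, and $\sum_tn_t^i<Q$ for every node $i$.*

A call made while (7) fails must move the posterior mean in the direction of the negative subgradient. All these moves belong to one bounded martingale, which limits their number.

The bound covers the whole run, so postponed steps cannot accumulate into a large task. In $\ell_p$ one may take $Q=O(\eta^{-\max\{p,2\}})$, the classical cost of minimizing a single function to relative accuracy $\eta$ [9].

**Lemma 2 (Sampled disclosure).** *Under Assumption 1,*

$$
\frac1m\sum_{i\in\mathcal V}\mathbb E\Big\|\sum_{t=1}^T\big(\mathbb E[x^\star|\mathcal H_t^i]-\mathbb E[x^\star|\mathcal F_t]\big)\Big\|\le R\Big(\beta^2+20\kappa\beta^3\,\frac{s\,\mathfrak R_s}{k}\Big). \tag{9}
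$$

To prove this, we dualize the norms, which attaches a martingale of multipliers to each node. The average multiplier is not public, but it has an unbiased estimate that becomes public one iteration later. We group the estimation errors by node. Each group has bounded norm however large $T$ is, and the groups carry independent signs. Their sum is therefore controlled by (5).

**Theorem 1 (Upper bound).** *Under Assumption 1, there is a $Q$-algorithm in which all nodes output the same point $\hat x$ and, on every instance,*

$$
\mathbb E\big[F(\hat x)-F(x^\star)\big]\le26\,\kappa\beta^3\,LR\Big(\frac DT+\frac{s\,\mathfrak R_s}{N}\Big).
$$

*It is a finite mixture of copies of Algorithm 1 with different priors.*

For a fixed prior, (7) controls the local costs and Lemma 2 controls the disagreement. Rounding leaves only finitely many distinct algorithms, so a separation argument gives one mixture that works on all instances.

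For the converse, say that a finite-dimensional normed space $Z$ *shatters $s$ functionals at level $\alpha>0$* if the unit ball of $Z^*$ contains $\gamma_1,\dots,\gamma_s$ with the following property. For every $\sigma\in\{\pm1\}^s$, some $z$ in the unit ball of $Z$ satisfies $\langle\gamma_c,z\rangle=\alpha\sigma_c$ for all $c$.

**Lemma 3.** *Let $1\le r\le\infty$ and $Q\ge1$. Allow the sets $\mathcal S_t$, of size at most $k$, to be chosen by any rule, even one that sees the instance.*

*(a) Suppose $Z$ shatters $s$ functionals at level $\alpha$. For some $n=O(T^3\alpha^{-2}(mT+\log Q))$, the ball of radius $R$ in $\ell_r^n(Z)$ contains a compact convex set $\mathcal X$ on which every $Q$-algorithm has worst-case expected error at least $LR\,\alpha s/(288N)$. If $r=\infty$, then $\mathcal X$ is the whole ball.*

*(b) For some $n$ and some such set in $\ell_r^n$, every $Q$-algorithm has worst-case expected error at least $LR\min\{1,D_0/T\}/48$.*

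**Theorem 2 (Lower bound).** *For every Banach space $X\ne\{0\}$ and every $1\le r\le\infty$,*

$$
\mathrm{Err}_{\ell_r(X)}\ge\frac{LR}{336}\Big(\min\Big\{1,\frac{D_0}T\Big\}+\frac{s\,\mathfrak R_s(X)}{N}\Big).
$$

*This remains true under the arbitrary selection rules of Lemma 3.*

The proof converts a near-maximizer of (5) into shattered functionals. Each functional carries a chain of hidden directions, shared between two groups of nodes. One activation reveals at most one new direction of one chain.

**Corollary 1 (Minimax rate).** *Suppose $X$ is UMD and contains an isometric copy of $\ell_r(X)$ for some $1<r<\infty$. Then (2) holds for all $T\ge D$, with $\mathfrak R_s=\mathfrak R_s(X)$, $c=1/336$ and $C=26\kappa\beta^3$.*

Indeed, $X$ and $\ell_r(X)$ then embed isometrically in each other, so they have the same complexity (5) and the same minimax error (6). The hypothesis holds with $r=p$ for $\ell_p$, for $\ell_p(E)$ with $E$ UMD, and, through block-diagonal matrices, for $S_p$.

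**Corollary 2 (Iteration complexity).** *Let $X$ be any infinite-dimensional UMD space, and let $q<\infty$ be a cotype of $X$. Then*

$$
\frac{LR}{672}\Big(\min\Big\{1,\frac{D_0}{T}\Big\}+\frac{s^{1-1/q_X}}N\Big)\le\mathrm{Err}_X\le C_{X,q}\,LR\Big(\frac DT+\frac{s^{1-1/q}}N\Big).
$$

*If $X$ has cotype $q=q_X$ and $0<\delta\le10^{-3}$, then the least $T$ with $\mathrm{Err}_X\le\delta LR$ is*

$$
\Theta\Big(\frac D\delta+\frac1{\omega m}\min\Big\{\frac1{\delta^{q}},\ \frac{m^{1-1/q}}{\delta}\Big\}\Big), \tag{10}
$$

*with constants depending only on $X$ and on $D/D_0$.*

## V. Examples

The examples are analytic, since Algorithm 1 is not intended as a numerical method.

**The spaces $\ell_p$ and $S_p$.** Here (10) applies with $q=\max\{p,2\}$. On networks of bounded diameter and for small $\delta$, it gives the following orders.

| Geometry | Minimum total activations | Active nodes needed for rate $O(1/T)$ |
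|---|---|---|
| $\ell_p$ or $S_p$, $1<p\le2$ | $\sqrt m/\delta$ | $\sqrt m$ |
| $\ell_p$ or $S_p$, $2<p<\infty$ | $m^{1-1/p}/\delta$ | $m^{1-1/p}$ |

For $p=2$ these agree with the known Euclidean rates [6], [7]. Taking $k$ as in the last column minimizes the iterations and the activations simultaneously, up to constants.

**The probability simplex.** Suppose the costs are $L$-Lipschitz in $\ell_1^n$, with $n\ge3$. This is the geometry of the experiments in [3]. The norm is within a factor $e$ of the $\ell_p$ norm for $p=1+1/\ln n$. We have $\beta_2(\ell_p)=O(p')$, and the type 2 constant of $\ell_2(\ell_{p'})$ is $O(\sqrt{p'})$ [20]. Theorem 1 with $r=2$ gives expected error

$$
O\Big(\frac{L\log^3n}{T}\Big(D+\frac1\omega\sqrt{\frac{\log n}{m}}\Big)\Big).
$$

Up to logarithms, the factor $1/\omega$ of [3] is replaced by $1/(\omega\sqrt m)$, and the network term is no longer multiplied by it.

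**The cube.** The space $\ell_\infty^s$ shatters its coordinate functionals at level $1$. Apply Lemma 3(a) with $r=\infty$. On $[-R,R]^n$, for some $n$ polynomial in $m$, $T$ and $\log Q$, every $Q$-algorithm has worst-case error at least

$$\frac{LR}{288}\min\Big\{1,\frac1{\omega T}\Big\}$$

for costs that are $L$-Lipschitz in the maximum norm. In this geometry, no selection rule improves on the dependence $1/(\omega T)$.

## VI. Conclusions

The saving from stochastic node selection depends on the geometry. In the spaces of Corollary 1 it is given, up to constants, by the Rademacher complexity. In every infinite-dimensional UMD space its exponent is given by the cotype.

Three questions remain open. The first is whether a computationally efficient multiplier method with short messages attains (2). The second is the sharp dependence on the UMD constant. The third is the exact network term on graphs, such as sparse expanders, where $D_0$ is much smaller than $D$.

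## Appendix

By scaling, we take $L=R=1$. For a finite family of $Y$-valued random vectors, put

$$\mathrm{Rad}(\xi_j)=\Big(\mathbb E\Big\|\sum_j\varepsilon_j\xi_j\Big\|^r\Big)^{1/r},$$

where the signs are independent of everything else. For $Y^*$-valued families we use the exponent $r'$. Families of random length are padded with zeros. The two auxiliary lemmas below use Assumption 1(a).

**Lemma 4.** *Let $\xi,\xi_j$ be $Y$-valued and let $\zeta_j$ be $Y^*$-valued, on a finite probability space $\Omega$.*

*(a) $\sum_j\mathbb E\langle\zeta_j,\xi_j\rangle\le\mathrm{Rad}(\zeta_j)\,\mathrm{Rad}(\xi_j)$.*

*(b) $\mathrm{Rad}$ is unchanged if the family is reordered at each point of $\Omega$. It does not increase if the terms are multiplied by random scalars in $[-1,1]$ defined on $\Omega$.*

*(c) $\mathrm{Rad}(\Delta_j\xi)\le\beta\|\xi\|_{L_r}$, and $\|\sum_jc_j\Delta_j\xi_j\|_{L_r}\le\beta\,\mathrm{Rad}(\xi_j)$ for numbers $|c_j|\le1$. Both hold in $Y^*$ with exponent $r'$.*

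*(d) For a family of $J$ vectors, $\mathrm{Rad}(\zeta_j)\le\kappa J\,\mathfrak R_J\max_j\|\zeta_j\|_{L_{r'}}$.*

*Proof.* The sum in (a) equals $\mathbb E\langle\sum\varepsilon_j\zeta_j,\sum\varepsilon_j\xi_j\rangle$, so Hölder's inequality applies. Part (b) is the contraction principle at each point of $\Omega$.

For (c), apply (4) for each choice of signs. The second claim also uses the identity

$$\sum_jc_j\Delta_j\xi_j=\mathbb E_\varepsilon\Big[\Big(\sum_j\varepsilon_jc_j\Delta_j\Big)\Big(\sum_l\varepsilon_l\xi_l\Big)\Big].$$

For (d), regard the $\zeta_j$ as elements of the dual of $L_r(\Omega;Y)$, which is isometric to a subspace of $\ell_r(X)$. Then apply Fubini's theorem, (F1) and (5). ∎

**Lemma 5.** *Let $M_1,\dots,M_J$ be a martingale in the unit ball of $Y^*$ with filtration $(\mathcal B_t)$, and put $M_0=0$. Let $\mathcal T=\{t_1<\dots<t_\nu\}$ be a random subset of $\{1,\dots,J-1\}$ such that $\{t\in\mathcal T\}\in\mathcal B_{t+1}$ for each $t$. With $t_0=0$,*

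$$\mathrm{Rad}\big((M_{t_l}-M_{t_{l-1}})_{1\le l\le\nu}\big)\le3\beta.$$

*Proof.* Put $\tau_0=0$, $\tau_l=t_l+1$ for $1\le l\le\nu$, and $\tau_l=J$ for $\nu<l\le J$. For $l\ge1$ these are nondecreasing stopping times, so $(M_{\tau_l})_{l\ge1}$ is a martingale in the unit ball.

Let $a_0=0$ and $a_l=M_{t_l+1}-M_{t_l}$ for $l\ge1$. For $1\le l\le\nu$,

$$M_{t_l}-M_{t_{l-1}}=(M_{\tau_l}-M_{\tau_{l-1}})-a_l+a_{l-1}.$$

At each sample point, the first family on the right is a subfamily of the differences of $(M_{\tau_l})$. The other two are, apart from a zero term, subfamilies of the differences of $(M_t)$. By Lemma 4(b,c), each contributes at most $\beta$. ∎

### A. Lemma 1

Build the local steps in order of $t$, adding calls to a step as long as (7) fails. Suppose node $i$ reaches $Q$ calls in total. For its $l$-th call, let $a_l$ be the rounded answer. Let $y_l$ and $y_l^+$ be the posterior means immediately before and after that answer is added.

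By (3) and the rounding tolerances,

$$
f_i(y_l)-f_i(x^\star)\le\eta+\langle g_i(\mathrm{rd}\,y_l),\mathrm{rd}\,y_l-x^\star\rangle\le4\eta+\langle a_l,y_l-x^\star\rangle.
$$

The $\sigma$-algebra defining $y_l^+$ contains $\sigma(a_l)$, so $\mathbb E\langle a_l,x^\star\rangle=\mathbb E\langle a_l,y_l^+\rangle$. The call was made because (7) failed for $y_l$. Hence

$$\mathbb E\langle a_l,y_l-y_l^+\rangle>\kappa\beta\eta.$$

The $\sigma$-algebras used by node $i$, over all its steps, form one increasing chain. The vectors $y_l^+-y_l$ are distinct martingale differences of $x^\star$ along that chain. Lemma 4 gives

$$
Q\kappa\beta\eta<\sum_{l=1}^Q\mathbb E\langle a_l,y_l-y_l^+\rangle\le\mathrm{Rad}(a_l)\,\mathrm{Rad}(y_l-y^+_l)\le\kappa Q\,\mathfrak R_Q\,\beta.
$$

This contradicts (8). ∎

### B. Lemma 2

Let $\mathcal A_t=\sigma(\theta,\mathcal S_1,\dots,\mathcal S_{t-1})$ and $\mathcal H^i_{T+1}=\mathcal A_{T+1}$. We use only the following properties of the construction.

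* **(P1)** The families $(\mathcal F_t)$ and $(\mathcal H_t^i)$ increase, and $\mathcal F_t\subset\mathcal H_t^i\subset\mathcal A_t$.
* **(P2)** If $\xi$ is $\mathcal H^i_t$-measurable, then $\mathbf 1\{i\in\mathcal S_t\}\,\xi$ is $\mathcal F_{t+1}$-measurable. In particular, $\mathcal S_t$ is $\mathcal F_{t+1}$-measurable.
* **(P3)** The point $x^\star$ is $\mathcal A_1$-measurable, and $\mathcal S_t$ is independent of $\mathcal A_t$.

Write $x_t=\mathbb E[x^\star|\mathcal F_t]$ and $d_t=x_{t+1}-x_t$. Let $\Gamma$ denote the left side of (9).

*Step 1: multipliers.* At each sample point, choose $h_i$ in the unit ball of $Y^*$ that attains the $i$-th norm in (9). Define

$$\mu_t^i=\mathbb E[h_i|\mathcal H_t^i],\qquad z_t=\frac1m\sum_i\mu_t^i.$$

Since $x_t$ is $\mathcal H_t^i$-measurable,

$$
\Gamma=\sum_{t=1}^T\mathbb E\langle z_t,x^\star-x_t\rangle. \tag{11}
$$

Let $\lambda_t^i=\mu_\tau^i$, where $\tau$ is the last activation of $i$ before iteration $t$. Let $\lambda_t^i=0$ if there is none. By (P2), $\lambda_t^i$ is $\mathcal F_t$-measurable. Put

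$$
v_t^i=\mu_t^i-\lambda_t^i,\qquad\hat z_t=\frac1m\sum_i\lambda_t^i+\frac1k\sum_{i\in\mathcal S_t}v_t^i,\qquad e_t=\hat z_t-z_t,
$$

with $\hat z_0=z_0=e_0=0$.

By (P1) and (P3), $\mathbb E[\hat z_t|\mathcal A_t]=z_t$, and $x^\star-x_t$ is $\mathcal A_t$-measurable. By (P2), $\hat z_t$ is $\mathcal F_{t+1}$-measurable. Also $\mathbb E[d_t|\mathcal F_t]=0$. These facts give, in turn,

$$
\mathbb E\langle z_t,x^\star-x_t\rangle=\mathbb E\langle\hat z_t,x^\star-x_t\rangle=\mathbb E\langle\hat z_t,d_t\rangle=\mathbb E\langle\hat z_t-\hat z_{t-1},d_t\rangle.
$$

Now $\hat z_t-\hat z_{t-1}=(z_t-z_{t-1})+e_t-e_{t-1}$. Lemma 4(b,c) gives $\mathrm{Rad}(d_t)\le\beta$. Applied to each martingale $\mu^i$ and averaged over $i$, it also gives $\mathrm{Rad}(z_t-z_{t-1})\le\beta$. By (11) and Lemma 4(a),

$$
\Gamma\le\beta\big(\beta+2\,\mathrm{Rad}(e_t)\big). \tag{12}
$$

*Step 2: one sign for each activation.* We have

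$$e_t=\frac1k\sum_{i\in\mathcal S_t}v_t^i-\frac1m\sum_{i\in\mathcal V}v_t^i.$$

Fix integers $m_1,\dots,m_k\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\}$ with sum $m$. Then $m_c/m\le2/k$.

On an enlarged finite probability space, generate each $\mathcal S_t$ as follows. Choose a uniform ordered partition of $\mathcal V$ into cells $C_{t,c}$ of sizes $m_c$. Then choose an independent uniform node $I_{t,c}$ in each cell. By permutation symmetry, $\mathcal S_t=\{I_{t,1},\dots,I_{t,k}\}$ is uniform, and each $I_{t,c}$ is uniform in $\mathcal S_t$ conditionally on $\mathcal A_{T+1}$.

Consider the filtration that first reveals $\theta$ and all partitions, and then the $I_{t,c}$ in lexicographic order. Let $\Delta_{t,c}$ be its difference operators, and put $\xi_{t,c}=(m_c/m)\,v_t^{I_{t,c}}$. Every $v_t^i$ is $\mathcal A_t$-measurable, so

$$
\Delta_{t,c}\,\xi_{t,c}=\xi_{t,c}-\frac1m\sum_{i\in C_{t,c}}v_t^i,\qquad e_t=\mathbb E\Big[\sum_c\Delta_{t,c}\,\xi_{t,c}\,\Big|\,\mathcal A_{T+1}\Big].
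$$

For each fixed choice of the signs $\varepsilon_t$, apply Jensen's inequality and the second part of Lemma 4(c). Then apply Lemma 4(b). This yields

$$
\mathrm{Rad}(e_t)\le\beta\,\mathrm{Rad}(\xi_{t,c})\le\frac{2\beta}k\,\mathrm{Rad}\big((v_t^i)_{t\le T,\ i\in\mathcal S_t}\big). \tag{13}
$$

*Step 3: grouping by node.* List the nodes that are ever activated in order of first activation, breaking ties by label. The list has at most $s$ entries. If its $j$-th entry is $i$, put

$$W_j=\sum_{t:\ i\in\mathcal S_t}\varepsilon_{t,i}\,v_t^i,$$

where the $\varepsilon_{t,i}$ are new independent signs. Put $W_j=0$ if the list has fewer than $j$ entries. Flipping all signs of one node preserves their joint law. The last $\mathrm{Rad}$ in (13) therefore equals $\mathrm{Rad}(W_1,\dots,W_s)$.

Fix $j$. Condition on an event $A$ of positive probability of the form "the $j$-th entry is $i$, first activated at iteration $\tau$". This event is determined by $\mathcal S_1,\dots,\mathcal S_\tau$, so $A\in\mathcal H^i_{\tau+1}$. Hence $(\mu_t^i)_{\tau<t\le T+1}$ remains a martingale in the unit ball after conditioning.

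Let $\tau=t_0<t_1<\cdots$ be the activation times of $i$. The terms of $W_j$ are, up to their signs,

$$\mu^i_{t_0},\quad\mu^i_{t_1}-\mu^i_{t_0},\quad\mu^i_{t_2}-\mu^i_{t_1},\quad\dots$$

Replacing $\mu_{t_0}^i$ by zero changes $W_j$ by a vector of norm at most $2$. Since $\{i\in\mathcal S_t\}\in\mathcal H_{t+1}^i$, Lemma 5 applies to what remains, with time shifted by $\tau$. Thus

$$\big(\mathbb E[\|W_j\|^{r'}\mid A]\big)^{1/r'}\le2+3\beta\le5\beta.$$

These events are disjoint, and $W_j=0$ outside their union. So $\|W_j\|_{L_{r'}}\le5\beta$.

Lemma 4(d) and (13) now give $\mathrm{Rad}(e_t)\le10\kappa\beta^2s\,\mathfrak R_s/k$. Substituting in (12) proves (9). ∎

### C. Theorem 1

Fix a finitely supported prior. Put $\bar x^i=\frac1T\sum_tx_t^i$, $w_t^i=\mathbb E[x^\star|\mathcal H_t^i]$ and $x_t=\mathbb E[x^\star|\mathcal F_t]$. Then

$$
T(\bar x^i-\bar x)=\sum_t(x_t^i-w_t^i)+\sum_t(w_t^i-x_t)+\sum_t(x_t-x_{t-D}). \tag{14}
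$$

We have $\mathcal K_t^i\subset\mathcal H_t^i\subset\mathcal K_{t+D}^i$ whenever these are defined. Within one residue class of $t$ modulo $D$, the first sum is therefore a transform of $x^\star$ as in (4), with coefficients $0$ and $-1$. The expected norm of the whole first sum is at most $\beta D$.

The third sum telescopes and has norm at most $2D$. Lemma 2 bounds the second sum on average over $i$.

By convexity and the Lipschitz bound,

$$F(\bar x)\le\frac1{mT}\sum_{i,t}f_i(x_t^i)+\frac1m\sum_i\|\bar x^i-\bar x\|.$$

Use (7) and (14), and add $\eta$ for the final rounding:

$$
\mathbb E\big[F(\mathrm{rd}\,\bar x)-F(x^\star)\big]\le(5+\kappa\beta)\eta+\frac{(\beta+2)D+\beta^2}{T}+20\kappa\beta^3\frac{s\,\mathfrak R_s}N\le26\kappa\beta^3\eta. \tag{15}
$$

It remains to remove the prior. Fix the two nets once and for all. Algorithm 1 is then specified by its call counts and by tables that map histories to points of the net of $\mathcal X$. By Lemma 1, each record has fewer than $Q$ entries, all from a finite set. As the prior varies, only a finite set $\mathcal P$ of distinct $Q$-algorithms arises.

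For an instance $\theta$, let $\ell(\theta)\in\mathbb R^{\mathcal P}$ list the errors of these algorithms, averaged over the active sets. By (15), every convex combination of the vectors $\ell(\theta)$ has a coordinate that is at most $26\kappa\beta^3\eta$. Their convex hull is thus disjoint from the open orthant of vectors whose coordinates all exceed this number.

A hyperplane separating the two sets has a nonzero nonnegative normal, which we normalize to a probability vector $w$. It satisfies $\langle w,\ell(\theta)\rangle\le26\kappa\beta^3\eta$ for every $\theta$. The nodes use their shared seed to draw an algorithm from $w$. ∎

### D. Lemma 3

*The instances.* Suppose $Z$ shatters $\gamma_1,\dots,\gamma_P$ at level $\alpha$. Choose $2P$ disjoint groups of nodes $A_c^0,A_c^1$, for $c=1,\dots,P$, each of size $b$. The integers $P,b,M,B$ are specified below.

Let $Y$ consist of the arrays $y=(y_{jl})_{j\le M,\,l\le B}$ with entries in $Z$, under the norm

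$$\|y\|=\Big(\frac1{MB}\sum_{j,l}\|y_{jl}\|^r\Big)^{1/r},$$

read as a maximum if $r=\infty$. This space is isometric to $\ell_r^{MB}(Z)$. Let $\mathcal X=\{y:\|y_{jl}\|\le1\text{ for all }j,l\}$.

Draw independent uniform signs $\sigma_{cjl}$ and define

$$
u_{c,0}\equiv\alpha,\qquad u_{c,j}(y)=\frac1B\sum_{l=1}^B\sigma_{cjl}\langle\gamma_c,y_{jl}\rangle,\qquad\psi_{c,j}=\max\Big\{0,\ u_{c,j-1}-u_{c,j}-\frac\alpha{4M}\Big\}.
$$

A node $i\in A_c^a$ has cost

$$f_i=\frac1M\sum_{1\le j\le M,\ j\equiv a\ (\mathrm{mod}\ 2)}\psi_{c,j}.$$

All other nodes have cost zero. The subgradient $g_i$ is the sum of the gradients of the strictly positive terms. Each $u_{c,j}$ occurs at most once in $f_i$, and $\frac1M\sum_{j\ge1}|u_{c,j}(y)|\le\|y\|$ on $Y$. So (3) holds.

By shattering, some $y\in\mathcal X$ satisfies $\langle\gamma_c,y_{jl}\rangle=\alpha\sigma_{cjl}$ for all $c,j,l$. At this point every $u_{c,j}$ equals $\alpha$, so $\min F=0$. On the other hand, telescoping shows that

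$$
|u_{c,M}(y)|\le\frac\alpha{8M}\quad\Longrightarrow\quad\text{chain $c$ contributes at least }\frac{b\alpha}{2mM}\text{ to }F(y). \tag{16}
$$

*What the nodes can learn.* Fix the seed and a schedule $(\mathcal S_1,\dots,\mathcal S_T)$. Give each node $i$ a depth $p_c(i)$ in each chain, initially zero, updated by two rules.

* When $i\in A_c^a$ is activated, increase $p_c(i)$ by one if $p_c(i)<M$ and $p_c(i)+1\equiv a\pmod2$.
* In each communication phase, replace every depth by its maximum over the node and its neighbors.

The depths depend only on the schedule.

Consider the *truncated run*, in which the oracle of an active node $i\in A_c^a$ omits the terms $\psi_{c,j}$ with $j>p_c(i)$, using the updated depth. By induction, the state of any node $i$ depends only on the signs $\sigma_{cjl}$ with $j\le p_c(i)$. If $y$ is a query or output of node $i$ and $j>p_c(i)$ at that time, Hoeffding's inequality gives

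$$
\mathbb P\Big(|u_{c,j}(y)|>\frac\alpha{8M}\Big)\le2\exp\Big(-\frac{B\alpha^2}{128M^2}\Big). \tag{17}
$$

There are at most $2^{mT}$ schedules, $m(Q+1)$ queries and outputs, and $PM$ pairs $(c,j)$. Below we always have $M\le9T$. Choose $B=O(M^2\alpha^{-2}(mT+\log Q))$ so that, with probability at least $1/2$, no event in (17) occurs for any schedule. Call this the good event.

When $i\in A_c^a$ is active, either $p_c(i)=M$ or $p_c(i)\equiv a$. Every omitted term of $f_i$ therefore has $j-1>p_c(i)$. On the good event it vanishes at the query point, so the truncated and true oracles agree.

By induction on the calls, the true run coincides with the truncated run of whichever schedule is realized. This holds for any selection rule, because the good event covers all schedules. So on the good event, (16) applies to every output and every chain in which no node reaches depth $M$.

*Part (a).* Take

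$$P=\min\{\lfloor m/2\rfloor,N\},\qquad b=\Big\lfloor\frac m{2P}\Big\rfloor,\qquad M=\Big\lfloor\frac{2N}P\Big\rfloor+1.$$

Then $s/3\le P\le s$, $bP\ge m/4$, and $M\le3N/P\le9T$.

The largest depth in a chain is at most the number of activations in its two groups. There are at most $N$ activations in total, so at least $P/2$ chains stay below depth $M$. The expected error is at least

$$\frac12\cdot\frac P2\cdot\frac{b\alpha}{2mM}\ge\frac\alpha{32M}\ge\frac{\alpha s}{288N}.$$

*Part (b).* Take $Z=\mathbb R$, $\alpha=P=1$, and two groups of size $b=\lceil m/4\rceil$ at distance $D_0$. Let $M=\lfloor T/D_0\rfloor+2$.

A depth $j\ge1$ originates in one group and must reach the other before depth $j+1$ can be created. The largest depth is therefore at most $1+(T-1)/D_0<M$. The expected error is at least

$$\frac1{16M}\ge\frac1{48}\min\Big\{1,\frac{D_0}T\Big\}.$$

In both parts, some fixed choice of the signs attains at least the average error. ∎

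### E. Theorem 2

Fix $0<\alpha<\mathfrak R_s(X)$. By (5) and rescaling, there are $g_1,\dots,g_s$ in the unit ball of $X^*$ and a map $x(\cdot)$ from $\{\pm1\}^s$ to the unit ball of $X$ such that

$$\frac1s\sum_j\mathbb E\,\varepsilon_j\langle g_j,x(\varepsilon)\rangle=\alpha.$$

Let $X_0$ be the span of the values of $x(\cdot)$. Let $Z=L_r(\{\pm1\}^s\times\mathbb Z_s;X_0)$ under the uniform measure, and read indices modulo $s$. For $\sigma\in\{\pm1\}^s$, define

$$
\langle\gamma_c,z\rangle=\mathbb E_{\varepsilon,a}\,\varepsilon_{c+a}\langle g_{c+a},z(\varepsilon,a)\rangle,\qquad z_\sigma(\varepsilon,a)=x\big((\varepsilon_j\sigma_{j-a})_j\big).
$$

Both $\gamma_c$ and $z_\sigma$ have norm at most one. For fixed $a$, the substitution $\varepsilon_j'=\varepsilon_j\sigma_{j-a}$ turns $\varepsilon_{c+a}$ into $\sigma_c\varepsilon'_{c+a}$. Averaging over $a$ gives $\langle\gamma_c,z_\sigma\rangle=\alpha\sigma_c$. Thus $Z$ shatters $s$ functionals at level $\alpha$.

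The spaces $\ell_r^n(Z)$ and $\ell_r^n$ embed isometrically in $\ell_r(X)$. Apply Lemma 3 for each $Q$, and let $\alpha\uparrow\mathfrak R_s(X)$. Combine its two bounds using $\max\{u/48,v/288\}\ge(u+v)/336$. ∎

### F. Corollary 2

The upper bound follows from Theorem 1 with $r=2$ and from (F2).

For the lower bound, $Z=\ell_{q_X}^s$ shatters its coordinate functionals at level $s^{-1/q_X}$. Lemma 3 with $r=q_X$ gives hard problems in spaces $\ell_{q_X}^n$. By (F3), they transfer to subspaces of $X$ with a loss of at most a factor $2$ in the product $LR$. Combine the two bounds as in the proof of Theorem 2.

Finally,

$$\frac{s^{1-1/q}}N=\min\Big\{N^{-1/q},\ \frac{m^{1-1/q}}N\Big\}.$$

For $\delta\le10^{-3}$, the lower bound forces $T>D_0$. Solving both bounds for $T=N/k$ gives (10). ∎
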